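# The optimal running time for approximating min-ordering problems with continuously bounded uncertainty

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiple objective programming; Robust optimization; Scalarization; Approximation algorithms; Fine-grained complexity

## Abstract

Schmidt, Schöbel, and Thom introduced the min-ordering scalarization for robust combinatorial problems with $k$ objectives and left its complexity under continuously bounded uncertainty open. We study the time needed to approximate it. For nonnegative costs and a reference point not exceeding the nominal objective values, a randomized algorithm attains any fixed rational ratio $\rho>1$ by solving $(\rho/(\rho-1))^k$ deterministic problems, up to a polynomial factor. Our main result is that this base is optimal for every such $\rho$. Under the randomized Strong Exponential Time Hypothesis, no algorithm achieves a smaller base for shortest paths in series-parallel digraphs or for assignments, even with budget one and zero nominal costs. For spanning trees, the same hypothesis excludes every base below $e^{1/\rho}$. Randomized polynomial time gives ratio $O(k/\log k)$ for all three problems. For paths and assignments, the randomized Exponential Time Hypothesis excludes ratio $o(k/\log k)$ in polynomial time.

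## 1. Introduction

A scalarization turns an uncertain problem with several objectives into single-objective problems, and its usefulness depends on the cost of solving them. The *min-ordering* scalarization of Schmidt, Schöbel, and Thom (2019) minimizes the worst case of the smallest weighted objective. Its optimal solutions are set-based min–max robust weakly efficient in the sense of Ehrgott, Ide, and Schöbel (2014).

Schmidt et al. (2019) study this scalarization for two extensions of the bounded uncertainty of Bertsimas and Sim (2003), in which all objectives share one budget. For the discrete extension they prove NP-hardness with two objectives. For the continuous extension they give a mixed-integer formulation and ask for the complexity.

Related work concerns min–max–min problems in which the inner minimum ranges over $k$ prepared solutions. For fixed $k$, Chassein, Goerigk, Kurtz, and Poss (2019) and Tan and Gao (2026) decompose these problems by enumerating dual weights. Our hard instances amount to maximizing a sum of $k$ bottleneck capacities. The minimization of sums of bottleneck costs is treated by Kasperski and Zieliński (2013) and by Friemel, Hoitz, Keldenich, and Schmidt (2026), who give a parameterized approximation scheme for matchings.

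Trade-offs between running time and approximation ratio are known for several classical problems (Bonnet, Lampis, & Paschos, 2018; Chalermsook, Laekhanukit, & Nanongkai, 2013). These lower bounds do not identify the base of the exponential for a given ratio. Esmer, Kulik, Marx, Neuen, and Sharma (2023) do determine optimal bases for all ratios, for monotone subset problems in an oracle model. We do not know of an earlier result that does so for an explicitly given graph problem and unrestricted algorithms.

We obtain such a result for the min-ordering problem. Under the randomized Strong Exponential Time Hypothesis, the optimal base for ratio $\rho$ is
$$\frac{\rho}{\rho-1}$$
for shortest paths and for assignments. For example, the base is $2$ for ratio $2$, and it is $11$ for an error of ten percent. As $\rho\to1$, it follows that no exact algorithm runs in time $\beta^k$ times a polynomial, for any constant $\beta$. This gives a conditional answer to the question of Schmidt et al. (2019) when $k$ is part of the input.

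The lower bound is the main contribution. It encodes truth assignments as capacity vectors at the largest possible rate, in a way that a small series-parallel graph can decode. Several ingredients have predecessors:

- Hashing inside monotone formulas goes back to Marx (2013).
- Gaps are created from set systems with small intersections by Lin (2018) and by Bukh, Karthik C. S., and Narayanan (2021).
- The rate $\ln(\rho/(\rho-1))$ is the capacity of an additive exponential noise channel (Verdú, 1996). Decoding in stages is inspired by rate splitting (Rimoldi & Urbanke, 1996).
- The algorithm covers a simplex by smaller copies of itself. For $\rho>2$, coverings of the required exponential size were obtained by Chen, He, and Wu (2026, Remark 2.8).

Section 2 fixes the notation and Section 3 gives the algorithm. Section 4 proves the matching lower bound. Section 5 treats polynomial running time and spanning trees.

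## 2. Preliminaries

We write $[k]=\{1,\dots,k\}$ and $a^+=\max\{a,0\}$. Vectors are compared componentwise, and $|\sigma|$ is the sum of the entries of $\sigma\ge0$. The notation $O^*$ suppresses factors polynomial in the input length.

### 2.1. The min-ordering problem

**Definition 1** (Schmidt et al., 2019). Let $\emptyset\ne\mathcal X\subseteq\{0,1\}^n$, nonnegative matrices $\hat c,\delta\in\mathbb Q^{k\times n}$ and an integer $\Gamma\ge0$ be given. The *continuously bounded uncertainty set* is
$$\mathcal U^c=\Big\{c:\ c_{ij}=\hat c_{ij}+\gamma_{ij}\delta_{ij},\ \gamma_{ij}\in[0,1],\ \sum_{i,j}\gamma_{ij}\le\Gamma\Big\}.$$
Put $z_i(x,c)=\sum_jc_{ij}x_j$. For positive weights $\lambda\in\mathbb Q^k$ and a reference point $r\in\mathbb Q^k$, the *min-ordering problem* is
$$\text{(P-min)}\qquad \mathrm{OPT}=\min_{x\in\mathcal X}\alpha(x),\qquad \alpha(x)=\max_{c\in\mathcal U^c}\min_{i\in[k]}\lambda_i\big(z_i(x,c)-r_i\big).$$

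The value $\alpha(x)$ can be computed by linear programming. To make approximation ratios meaningful, we assume throughout that $r_i\le z_i(x,\hat c)$ for all $i$ and all $x\in\mathcal X$. This holds for $r=0$.

A *$\rho$-approximation algorithm* may be randomized. It returns $x\in\mathcal X$ such that $\alpha(x)\le\rho\,\mathrm{OPT}$ with probability at least $2/3$. A *deterministic problem* is the minimization over $\mathcal X$ of one linear function with nonnegative coefficients.

### 2.2. Complexity assumptions

We use the randomized forms of the hypotheses originating in Impagliazzo and Paturi (2001). Here $N$ is the number of variables, and algorithms may have bounded error.

**Definition 2.** The *Exponential Time Hypothesis* (ETH) states that, for some $\varepsilon>0$, 3-SAT cannot be decided in time $O^*(2^{\varepsilon N})$. The *Strong Exponential Time Hypothesis* (SETH) states that for every $\varepsilon>0$ there is a $w$ such that $w$-SAT cannot be decided in time $O^*(2^{(1-\varepsilon)N})$.

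A *Boolean formula* is built from literals by $\wedge$ and $\vee$, with arbitrary depth. Its *length* is the number of occurrences of literals.

## 3. An approximation algorithm

The algorithm solves robust weighted sum problems with random weights. For $\sigma\in\mathbb R^k_{\ge0}$ let
$$W(x,\sigma)=\max_{c\in\mathcal U^c}\sum_i\sigma_i\lambda_i\big(z_i(x,c)-r_i\big).$$

**Lemma 3.**

1. *A minimizer $x^\sigma$ of $W(\cdot,\sigma)$ can be found by solving $kn+1$ deterministic problems.*
2. *There is a $\tau\ge0$ with $|\tau|=1$ such that $\alpha(x^\sigma)\le\mathrm{OPT}/|\sigma|$ whenever $0\le\sigma\le\tau$ and $\sigma\neq0$.*

**Proof.** The first part is the argument of Bertsimas and Sim (2003). By linear programming duality,
$$W(x,\sigma)=\sum_i\sigma_i\lambda_i\big(z_i(x,\hat c)-r_i\big)+\min_{\pi\ge0}\Big(\Gamma\pi+\sum_{i,j}(\sigma_i\lambda_i\delta_{ij}-\pi)^+x_j\Big).$$
The minimum is attained at $0$ or at one of the numbers $\sigma_i\lambda_i\delta_{ij}$. Each choice of $\pi$ leaves a deterministic problem.

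The minimax theorem gives $\alpha(x)=\min\{W(x,\tau):\tau\ge0,\ |\tau|=1\}$. Choose an optimal $x^*$ and a minimizing $\tau$ for it. The function $W$ is positively homogeneous in $\sigma$, and it is nondecreasing in $\sigma$ by our assumption on $r$. Hence
$$|\sigma|\,\alpha(x^\sigma)\le W(x^\sigma,\sigma)\le W(x^*,\sigma)\le W(x^*,\tau)=\mathrm{OPT}.\qquad\square$$

We therefore need to sample a vector of prescribed sum below an unknown $\tau$.

**Lemma 4.** *Let $0<s<1$. Form $H\subseteq[k]$ by including each index independently with probability $s$. If $H\neq\emptyset$, draw $\sigma$ uniformly from the nonnegative vectors of sum $s$ that vanish outside $H$. For every $\tau\ge0$ with $|\tau|=1$,*
$$\Pr(H\ne\emptyset,\ \sigma\le\tau)\ge s(1-s)^{k-1}.$$

**Proof.** For a set $H$ of size $j\ge1$, let $V_H$ be the volume of
$$\{\sigma\in\mathbb R^H:\ 0\le\sigma_i\le\tau_i,\ |\sigma|=s\}$$
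after deleting one coordinate. For $j=1$ we use counting measure. Without the upper bounds the volume is $s^{j-1}/(j-1)!$. The probability in question is therefore
$$s(1-s)^{k-1}\sum_{H\neq\emptyset}\frac{(|H|-1)!\,V_H}{(1-s)^{|H|-1}}.$$
We show that the sum is at least one.

Let $G_1,\dots,G_k$ be independent exponential variables of mean one. There is a unique $u>0$ for which the numbers $\sigma'_i=(\tau_i-G_i/u)^+$ have sum $s$. Let $H'$ be the support of $\sigma'$.

Fix $H$ of size $j$ and put $a=\sum_{i\in H}\tau_i-s\le1-s$. If $a\le0$, the event $H'=H$ has probability zero. Otherwise this event means that $G_i=u(\tau_i-\sigma'_i)$ with $\sigma'_i>0$ on $H$, and $G_i\ge u\tau_i$ outside $H$. The substitution $(u,\sigma')\mapsto(G_i)_{i\in H}$ has Jacobian $au^{j-1}$. Thus
$$\Pr(H'=H)=V_H\int_0^\infty au^{j-1}e^{-ua}e^{-u(1-s-a)}\,du\le\frac{(j-1)!\,V_H}{(1-s)^{j-1}}.$$
The probabilities $\Pr(H'=H)$ sum to one. $\square$

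**Theorem 5.** *For rational $\rho>1$, (P-min) has a $\rho$-approximation algorithm consisting of $\lceil4\rho(\rho/(\rho-1))^{k-1}\rceil$ rounds. Each round solves $kn+1$ deterministic problems and otherwise takes polynomial time.*

**Proof.** Put $\xi=(1-1/\rho)/(4k)$ and choose a dyadic number $s\in[1/\rho+\xi,\,1/\rho+2\xi]$. In each round, sample as in Lemma 4. If $H=\emptyset$, use $\sigma=0$.

Otherwise, round the entries of $\sigma$ down to nonnegative rationals, losing at most $\xi/k$ in each. This takes only polynomially many random bits, because the entries on $H$ can be generated as $s$ times the spacings of $|H|-1$ uniform points in $[0,1]$. The rounded vector has sum at least $1/\rho$.

Compute $x^\sigma$, and return the best solution over all rounds. By Lemmas 3 and 4, a round yields ratio $\rho$ with probability at least
$$\frac1\rho\Big(1-\frac1\rho\Big)^{k-1}\Big(1-\frac1{2k}\Big)^{k-1}\ge\frac1{2\rho}\Big(1-\frac1\rho\Big)^{k-1}.$$
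All rounds fail with probability at most $e^{-2}$. $\square$

If the deterministic problem is polynomially solvable, the running time for fixed $\rho$ is $O^*((\rho/(\rho-1))^k)$. Since $(\rho/(\rho-1))^k\le e^{k/(\rho-1)}$, the choice $\rho=1+k/\lceil\log_2(k+1)\rceil$ then gives ratio $O(k/\log k)$ in polynomial time.

## 4. A matching lower bound

Section 4.1 translates formulas over capacity constraints into instances of (P-min). Section 4.2 constructs a random process for a single objective. Section 4.3 uses $k$ copies of this process to encode truth assignments, and Section 4.4 draws the conclusion.

### 4.1. Capacity formulas

An instance is *elementary* if $\Gamma=1$, $\hat c=0$, $r=0$ and $\lambda=(1,\dots,1)$. For an integer $K\ge1$ let $\mathcal K=\{0,\dots,K\}$.

**Definition 6.** An *atom* is a condition $[\sigma\le v]$ on a vector $\sigma\in\mathcal K^k$, where $v\in\mathcal K^k$. A *capacity formula* $F$ is built from atoms by $\wedge$ and $\vee$. Its *size* is the number of occurrences of atoms, and its *value* is
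$$\operatorname{val}(F)=\max\{|\sigma|:\ \sigma\in\mathcal K^k\text{ satisfies }F\}.$$

A condition $[\sigma_i\le u]$ is an atom whose other bounds equal $K$. We write $\top$ for $[\sigma\le(K,\dots,K)]$ and $\bot$ for $[\sigma\le0]$. An empty disjunction is read as $\bot$.

**Lemma 7.** *From a capacity formula $F$ one can construct in polynomial time an elementary instance with $k$ objectives and*
$$\mathrm{OPT}=\frac1{\operatorname{val}(F)+1},$$
*both for the shortest path problem in a series-parallel digraph and for the assignment problem. If $F$ is a conjunction of disjunctions of atoms, this is also possible for the minimum spanning tree problem.*

**Proof.** We give each element $j$ a capacity vector $v^j\in\mathcal K^k$ and set $\delta_{ij}=1/(v^j_i+1/k)$. Let $\sigma_i(x)=\min\{v^j_i:x_j=1\}$.

A budget $\gamma_i\le1$ spent on objective $i$ is best placed on one selected element with largest $\delta_{ij}$. It then gives the value $\gamma_i/(\sigma_i(x)+1/k)$. Subject to $\sum_i\gamma_i\le1$, the minimum of these values is largest when they are equal and the budget is exhausted. Hence
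$$\alpha(x)=\frac1{|\sigma(x)|+1}.$$

*Paths.* Represent $[\sigma\le v]$ by a path of two arcs with capacities $v$ and $(K,\dots,K)$. Represent $\wedge$ by series composition and $\vee$ by parallel composition. By induction, $\sigma$ satisfies $F$ if and only if $\sigma\le\sigma(x)$ for some source–sink path $x$.

*Assignments.* Take a row for each node except the sink and a column for each node except the source. A pair $(u,u')$ receives the capacity of the arc $uu'$ if this arc exists, capacity $(K,\dots,K)$ if $u=u'$, and capacity $0$ otherwise. An assignment using a pair of the last kind has $\sigma(x)=0$. Since the digraph is acyclic, the other assignments are exactly the source–sink paths completed by diagonal pairs.

*Spanning trees.* For a conjunction of disjunctions, the underlying graph is a chain of bundles of two-edge paths. Every spanning tree contains a source–sink path. Conversely, every such path extends to a spanning tree by edges of capacity $(K,\dots,K)$. $\square$

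**Example 8.** Let $k=2$, $K=3$ and
$$F=\big([\sigma\le(3,1)]\vee[\sigma\le(1,3)]\big)\wedge[\sigma\le(2,3)].$$
The two paths have capacities $(2,1)$ and $(1,3)$. The second is optimal, with objective value $1/5$. Its worst case divides the budget into $0.3$ and $0.7$.

### 4.2. A random process for one objective

We lower a capacity in stages, starting at $K$. In each stage, $d$ independent proposals are made and the smallest is adopted.

**Definition 9.** A *scheme of width $d$* consists of positive integers $K,T$, numbers $\eta,s>0$, and the following data for each $t\in[T]$:

- a stochastic matrix $P_t$ on $\mathcal K$ with $P_t(u,v)=0$ for $v>u$;
- real *scores* $\psi_t(u,v)$ for $v\le u$;
- a real *threshold* $m_t$.

Its process starts at $U_0=K$. In stage $t$, draw $V_{t,1},\dots,V_{t,d}$ independently from row $U_{t-1}$ of $P_t$, and set $U_t=\min_gV_{t,g}$.

In the next lemma, (1) will make incorrect decodings unlikely and (2) will allow the correct one. Inequality (3) determines how many variables can be encoded, and (4) gives the approximation gap.

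**Lemma 10.** *Let $\rho>1$, $1<\beta<\rho/(\rho-1)$ and $d\in\mathbb N$. There is a scheme of width $d$ with rational data and dyadic transition probabilities such that*
$$\sum_{v=j}^uP_t(u,v)e^{-\psi_t(u,v)}<e^{-\eta j}\qquad(t\in[T],\ 0\le j\le u\le K),\tag{1}$$
$$\mathbb E\,\psi_t(U_{t-1},V_{t,1})<m_t\qquad(t\in[T]),\tag{2}$$
$$d\sum_{t=1}^T(\eta s-m_t)>\ln\beta,\tag{3}$$
$$\mathbb E\,U_T>\rho s.\tag{4}$$

**Proof.** We construct a process in continuous time and then discretize it.

*Step 1: The continuous process.* Fix $\kappa$ with $\beta<\kappa<\rho/(\rho-1)$. For $0<\zeta<1/\kappa$, put $q=1-\zeta$ and define $\theta^*$ by $e^{-\theta^*}=1-\kappa\zeta$. The numbers $\zeta$ and $K$ are chosen below. Let $J$ take values in $\mathcal K$, with
$$\Pr(J\ge j)=(1-1/\kappa)q^{j-1}\qquad(j\in[K]),$$
and put $s=\mathbb EJ$. Let $G_0,\dots,G_{K-1}$ be exponential variables of mean one, independent of each other and of $J$. For $\theta\ge0$ define
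$$Z_\theta=\min\big(\{K\}\cup\{h:\ J\le h<K,\ G_h\le\theta\}\big),$$
$$\pi_\theta(u)=\Pr(Z_\theta=u),\qquad A_\theta(u)=\sum_{j\le u}\Pr(J=j)e^{\theta j}>0.$$
For $j\le u$ we have
$$\Pr(J=j,\,Z_\theta=u)=\Pr(J=j)\,e^{-\theta(u-j)}\cdot\begin{cases}1-e^{-\theta},&u<K,\\1,&u=K.\end{cases}\tag{5}$$

Write $Z=Z_{\theta^*}$ and $\chi=qe^{\theta^*}$. We have $\Pr(J=0)=1/\kappa$, and $\Pr(J=j)e^{\theta^*j}=(\chi-1)\chi^{j-1}/\kappa$ for $0<j<K$. For $u<K$ this gives $A_{\theta^*}(u)=\chi^u/\kappa$ and, by (5), $\pi_{\theta^*}(u)=\zeta q^u$. It follows that $\pi_{\theta^*}(K)=q^K$ and, again by (5), $A_{\theta^*}(K)=\chi^K$. Consequently,
$$\mathbb EZ=\sum_{u=1}^Kq^u\le\frac1\zeta,\qquad \frac{\mathbb EZ}{s}=\frac{q\kappa}{\kappa-1},$$
and
$$\theta^*s-\mathbb E\ln A_{\theta^*}(Z)=(1-q^K)\ln\kappa+\Big(\frac{\theta^*(1-1/\kappa)}q-\ln\chi\Big)\mathbb EZ.$$
Both terms in the large parentheses equal $(\kappa-1)\zeta+O(\zeta^2)$. The last summand is therefore $O(\zeta)$, uniformly in $K$. Moreover, $\kappa/(\kappa-1)>\rho$. Choosing first $\zeta$ small and then $K$ large, we obtain
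$$\mathbb EZ>\rho s,\qquad \theta^*s-\mathbb E\ln A_{\theta^*}(Z)>\ln\beta.\tag{6}$$

*Step 2: Its differential equation.* For $h\le u$ put $w_\theta(u,h)=A_\theta(h)/A_\theta(u)\in(0,1]$. By (5),
$$\Pr(J\le h,\,Z_\theta=u)=\pi_\theta(u)\,w_\theta(u,h).$$
Given $J$, the process jumps from $u$ to each $h$ with $J\le h<u$ at rate one. Summing the forward equations over the values of $J$ gives
$$\frac{d}{d\theta}\pi_\theta=\pi_\theta Q_\theta.$$
Here $Q_\theta(u,h)=w_\theta(u,h)$ for $h<u$, the entries with $h>u$ vanish, and each row sums to zero. Define
$$D_\theta(u)=u-\sum_{h<u}w_\theta(u,h),\qquad \varphi_\theta(u)=D_\theta(u)+\sum_{h<u}w_\theta(u,h)\ln w_\theta(u,h).$$
Since $\sum_{h<u}(A_\theta(u)-A_\theta(h))=\sum_{j\le u}j\Pr(J=j)e^{\theta j}$, we have $D_\theta(u)=\partial_\theta\ln A_\theta(u)$. The product rule now shows that the derivative of $\mathbb E\ln A_\theta(Z_\theta)$ is $\mathbb E\varphi_\theta(Z_\theta)$. As $Z_0=K$ almost surely and $A_0(K)=1$,
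$$\int_0^{\theta^*}\mathbb E\varphi_\theta(Z_\theta)\,d\theta=\mathbb E\ln A_{\theta^*}(Z).\tag{7}$$

*Step 3: Discretization.* Put $\Delta=\theta^*/T$ and $\eta=\Delta/d$, where $T$ is so large that $\eta K\le1$. For stage $t$, let $\theta=(t-1)\Delta$ and set
$$P_t=\mathrm{Id}+\eta Q_\theta,\qquad \psi_t(u,v)=\ln w_\theta(u,v)+\eta D_\theta(u).$$
The left side of (1) equals
$$e^{-\eta D_\theta(u)}\Big(\eta(u-j)+1-\eta\sum_{h<u}w_\theta(u,h)\Big)=e^{-\eta D_\theta(u)}\big(1+\eta(D_\theta(u)-j)\big)\le e^{-\eta j}.$$
The left side of (2) equals $\eta\,\mathbb E\varphi_\theta(U_{t-1})$. Take this number as $m_t$ for the moment.

Let $T\to\infty$ with $d,K,\zeta$ fixed. The probability that two or more proposals in a stage differ from the current state is $O(\Delta^2)$. Hence the transition matrix from $U_{t-1}$ to $U_t$ is $\mathrm{Id}+\Delta Q_\theta+O(\Delta^2)$. Also,
$$\pi_{\theta+\Delta}=\pi_\theta(\mathrm{Id}+\Delta Q_\theta)+O(\Delta^2).$$
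Stochastic matrices do not increase $\ell_1$-distances between distributions. By induction, the law of $U_t$ is within $O(t\Delta^2)=O(\Delta)$ of $\pi_{t\Delta}$. Thus $\mathbb EU_T\to\mathbb EZ$, and $d\sum_tm_t$ converges to the integral in (7). Since $dT\eta=\theta^*$, (6) implies (3) and (4) for large $T$.

Fix such a $T$. Increase all scores by a sufficiently small $\varepsilon>0$ and all thresholds by $2\varepsilon$. Now (1)–(4) are all strict. They are finitely many inequalities between continuous functions of the data, so they survive a sufficiently close approximation by rational data with dyadic $P_t$. $\square$

### 4.3. Encoding truth assignments

We divide the variables into $T$ stages of $d$ blocks each. The value of a block determines one proposal for every objective. Given the outcome of the earlier stages, each block can be decoded without knowing the other blocks of its own stage. For this reason the exponent of the formula size is only about $N/d$.

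**Lemma 11.** *Fix $\rho,\beta,d$ and a scheme as in Lemma 10. Let $\Phi$ be a Boolean formula of length $M$ with $N$ variables, where $N$ is sufficiently large. In time $2^{N/d+o(N)}M^{O(1)}$ one can construct a random capacity formula $F$ with $k\le N/\log_2\beta$ coordinates such that, with probability $1-o(1)$:*

1. *if $\Phi$ is satisfiable, then $\operatorname{val}(F)\ge\rho(sk+1)$;*
2. *if $\Phi$ is unsatisfiable, then $\operatorname{val}(F)<sk$.*

**Proof.** Constants in this proof may depend on the scheme. By (3), there are rationals $R_t\ge0$ with $R:=d\sum_tR_t>\log_2\beta$ such that, for each $t$,
$$R_t=0\qquad\text{or}\qquad R_t\ln2<\eta s-m_t.\tag{8}$$
Let $k$ be the least square for which the numbers $b_t=\lfloor R_tk\rfloor$ satisfy $d\sum_tb_t\ge N$. Then
$$k=N/R+O(\sqrt N),\qquad \sum_tb_t=N/d+O(\sqrt N).$$
In particular, $k\le N/\log_2\beta$ for large $N$.

After adding unused variables, divide the variables into blocks $(t,g)\in[T]\times[d]$, where block $(t,g)$ has $b_t$ variables. Identify its values with the integers in $B_t=\{0,\dots,2^{b_t}-1\}$. Also divide $[k]$ into $\sqrt k$ *segments* of size $\sqrt k$.

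*Step 1: Random tables and short lists.* For all $t,g$, all $a\in B_t$, $i\in[k]$ and $u\in\mathcal K$, draw $\omega_{t,g,a,i}(u)$ independently from row $u$ of $P_t$. An assignment $(a_{t,g})$ determines vectors $\mu^0=(K,\dots,K)$ and
$$\mu^t_i=\min_{g\in[d]}\omega_{t,g,a_{t,g},i}(\mu_i^{t-1}).\tag{9}$$
For a segment $I$, call $\nu\in\mathcal K^I$ *admissible for $(t,g,a)$* if
$$\sum_{i\in I}\psi_t\big(\nu_i,\omega_{t,g,a,i}(\nu_i)\big)\le m_t|I|.$$
For $\mu,\sigma\in\mathcal K^k$, let the *list* $\Lambda_{t,g}(\mu,\sigma)$ consist of those $a\in B_t$ for which

- the restriction of $\mu$ to every segment is admissible for $(t,g,a)$, and
- $\sigma_i\le\omega_{t,g,a,i}(\mu_i)$ for all $i$.

We claim that there is a constant $L\ge1$ such that, with probability $1-o(1)$,
$$|\Lambda_{t,g}(\mu,\sigma)|\le L\qquad\text{for all }t,g,\mu\text{ and all }\sigma\text{ with }|\sigma|\ge sk.\tag{10}$$

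Fix $t,g,\mu,\sigma$ with $|\sigma|\ge sk$. If $R_t=0$, the list has at most one element. If $\sigma\not\le\mu$, it is empty. Otherwise fix $a$ and write $\omega_i=\omega_{t,g,a,i}(\mu_i)$. Membership of $a$ implies $\sum_i\psi_t(\mu_i,\omega_i)\le km_t$. Its indicator is therefore at most
$$e^{km_t}\prod_{i=1}^k e^{-\psi_t(\mu_i,\omega_i)}\,\mathbf 1[\omega_i\ge\sigma_i].$$
By independence and (1), the probability of membership is at most $e^{km_t-\eta|\sigma|}$. By (8), this is at most $2^{-b_t}e^{-\varepsilon k}$ for a constant $\varepsilon>0$.

Membership is independent for different $a$. The list thus has $L$ or more elements with probability at most $e^{-\varepsilon kL}$. A union bound over at most $Td(K+1)^{2k}$ choices proves (10) for a sufficiently large constant $L$.

*Step 2: The formula.* Fix a prime $p$ and residues $y=(y_{t,g})\in\{0,\dots,p-1\}^{T\times d}$. We define three families of formulas, where $\mathrm{State}_t(i,u)$ is meant to express $\mu_i^t=u$.

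Let $\mathrm{State}_0(i,u)$ be $\top$ if $u=K$ and $\bot$ otherwise. For $t\ge1$, $a\in B_t$ and $B\subseteq B_t$, put
$$\mathrm{Test}_{t,g}(a)=\bigwedge_{\text{segments }I}\ \ \bigvee_{\substack{\nu\in\mathcal K^I\text{ admissible}\\\text{for }(t,g,a)}}\ \ \bigwedge_{i\in I}\Big(\mathrm{State}_{t-1}(i,\nu_i)\wedge[\sigma_i\le\omega_{t,g,a,i}(\nu_i)]\Big),$$
$$\mathrm{Pick}_{t,g}(B)=\bigvee_{\substack{a\in B\\a\equiv y_{t,g}\ (\mathrm{mod}\ p)}}\mathrm{Test}_{t,g}(a),$$
$$\mathrm{State}_t(i,u)=\bigvee_{\substack{u_0,\dots,u_d\in\mathcal K\\\min\{u_1,\dots,u_d\}=u}}\Big(\mathrm{State}_{t-1}(i,u_0)\wedge\bigwedge_{g\in[d]}\mathrm{Pick}_{t,g}\big(\{a:\omega_{t,g,a,i}(u_0)=u_g\}\big)\Big).$$
In $\Phi$, replace each literal belonging to block $(t,g)$ by $\mathrm{Pick}_{t,g}(B)$, where $B$ is the set of block values making that literal true. Call the result $F_{p,y}$. Finally let
$$F=\bigwedge_p\bigvee_yF_{p,y},$$
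where $p$ ranges over the first $N^2$ primes.

There are $N^{O(1)}$ pairs $(p,y)$. Passing from stage $t-1$ to stage $t$ multiplies the largest formula size by at most $2^{b_t+O(\sqrt k)}$. Thus $F$ has size at most
$$M\cdot2^{\sum_tb_t+O(\sqrt k)}=M\cdot2^{N/d+O(\sqrt N)}.$$
The tables and $F$ can be generated within the stated time.

*Step 3: Satisfiable formulas.* Fix a satisfying assignment $(a_{t,g})$ before the tables are drawn. The $k$ coordinates of (9) are independent copies of the process in Definition 9.

By (2) and Hoeffding's inequality, the restriction of $\mu^{t-1}$ to a given segment fails to be admissible for $(t,g,a_{t,g})$ with probability $e^{-\Omega(\sqrt k)}$. With probability $1-o(1)$, none of these $Td\sqrt k$ failures occurs. By (4), we also have $|\mu^T|\ge\rho(sk+1)$ with probability $1-o(1)$.

Assume both events and take $\sigma=\mu^T$. For each $p$, choose $y_{t,g}=a_{t,g}\bmod p$. For all $t,g,i$ we have
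$$\sigma_i\le\mu^t_i\le\omega_{t,g,a_{t,g},i}(\mu_i^{t-1}).$$
By induction on $t$, the vector $\sigma$ satisfies all formulas $\mathrm{Test}_{t,g}(a_{t,g})$ and $\mathrm{State}_t(i,\mu_i^t)$. It therefore satisfies the replacement of every true literal, and hence $F_{p,y}$. This proves the first assertion.

*Step 4: Unsatisfiable formulas.* Assume (10), and let $\sigma$ with $|\sigma|\ge sk$ satisfy $F$. We show that $\Phi$ is satisfiable. Note that $\sigma$ does not satisfy $\bot$.

Put $\mathcal M_0=\{\mu^0\}$. Let $\mathcal M_t$ consist of all vectors obtained by (9) from some $\mu^{t-1}\in\mathcal M_{t-1}$ and values $a_{t,g}\in\Lambda_{t,g}(\mu^{t-1},\sigma)$. Then $|\mathcal M_t|\le L^{dt}$. The union $\Lambda$ of all lists $\Lambda_{t,g}(\mu,\sigma)$ with $\mu\in\mathcal M_{t-1}$ thus has bounded size.

The product of the positive differences between elements of $\Lambda$ is $2^{O(N)}$, so it has $O(N)$ prime divisors. Hence, for one of our primes $p$, the elements of $\Lambda$ have distinct residues. Fix this $p$ and a $y$ such that $\sigma$ satisfies $F_{p,y}$.

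We prove the following statement by induction on $t$:

> If $\sigma$ satisfies any formula $\mathrm{State}_t(i,u)$, then there is a single vector $\mu^t\in\mathcal M_t$ such that $u=\mu^t_i$ for every satisfied formula $\mathrm{State}_t(i,u)$.

This is clear for $t=0$. Assume it for $t-1$. If $\mathrm{Test}_{t,g}(a)$ is satisfied, then $\mu^{t-1}$ exists, and the vector $\nu$ witnessing each segment is the restriction of $\mu^{t-1}$. Therefore
$$a\in\Lambda_{t,g}(\mu^{t-1},\sigma)\subseteq\Lambda.$$
By the choice of $p$, at most one $a$ with residue $y_{t,g}$ has a satisfied test. Call it $a_{t,g}$, and put $a_{t,g}=0$ if there is none. It follows that
$$\mathrm{Pick}_{t,g}(B)\text{ is satisfied}\quad\Longrightarrow\quad a_{t,g}\in B\cap\Lambda_{t,g}(\mu^{t-1},\sigma).\tag{11}$$
If $\mathrm{State}_t(i,u)$ is satisfied, its witnessing tuple has $u_0=\mu_i^{t-1}$. By (11), all $a_{t,g}$ lie in their lists and $u_g=\omega_{t,g,a_{t,g},i}(u_0)$. Thus (9) defines a vector $\mu^t\in\mathcal M_t$, which does not depend on $i$ or $u$, and $u=\mu^t_i$. This completes the induction.

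By (11), every literal whose replacement is satisfied is true under the assignment $(a_{t,g})$. Since $\Phi$ is monotone in its literals, this assignment satisfies $\Phi$. $\square$

### 4.4. The optimal base

**Theorem 12.** *Let $\rho>1$ and $1\le\beta_0<\rho/(\rho-1)$. Suppose that (P-min) has a $\rho$-approximation algorithm with running time $O^*(\beta_0^k)$ on elementary instances of either the shortest path problem in series-parallel digraphs or the assignment problem.*

*Then, for some $\varepsilon>0$, satisfiability of Boolean formulas with $N$ variables and length $M$ can be decided with bounded error in time $2^{(1-\varepsilon)N}M^{O(1)}$. In particular, SETH fails.*

**Proof.** Choose $\beta$ with $\beta_0<\beta<\rho/(\rho-1)$. For a constant $d$ specified below, apply Lemmas 11 and 7 to the given formula. Run the approximation algorithm, and accept if its solution satisfies $\alpha(x)\le1/(sk+1)$.

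Outside an event of probability $o(1)$, we have $\rho\,\mathrm{OPT}\le1/(sk+1)$ for a satisfiable formula, and $\mathrm{OPT}>1/(sk+1)$ for an unsatisfiable one. The error probability is therefore at most $1/3+o(1)$. A constant number of repetitions with a majority vote reduces it below $1/3$.

Since $k\le N/\log_2\beta$, the running time is at most
$$2^{\left(\frac{\ln\beta_0}{\ln\beta}+\frac Cd+o(1)\right)N}M^{O(1)}.$$
The constant $C$ depends only on the degrees of the polynomials in Lemma 7 and in the assumed algorithm. Choose $d$ such that $\ln\beta_0/\ln\beta+C/d<1$. $\square$

Under SETH, Theorems 5 and 12 thus determine the optimal base for every rational $\rho>1$. The hard instances use only $K+1$ distinct interval lengths, a number that does not grow with the input.

## 5. Polynomial running time and spanning trees

A construction with a single stage encodes fewer variables. In exchange, it allows very large $k$ and can be brought into the form required for spanning trees. The second formula below is a gap construction of the type used for set cover by Lin (2019) and Guruswami and Ren (2026).

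**Lemma 13.** *Fix a rational $\varepsilon\in(0,1)$ and $d\in\mathbb N$. Let $\Phi$ be a formula in conjunctive normal form with $N$ variables and $M$ clauses, and let $N/2\le k\le2^N$. One can construct a positive integer $S$ and random capacity formulas $F,F'$ with $k$ coordinates and the following properties.*

1. *$F$ is constructed in time $k\,2^{N/d}(NM)^{O(1)}$.*
2. *$F'$ is a conjunction of disjunctions of atoms and is constructed in time $k\,2^{N/d}(NM)^{O(\log^dk)}$.*
3. *With probability $1-o(1)$, both have value at least $(1-\varepsilon)kS/(N\ln2)$ if $\Phi$ is satisfiable, and value less than $S$ otherwise.*

**Proof.** Put $\varepsilon'=\varepsilon/3$ and $b=\lceil N/d\rceil$. After padding, divide the variables into $d$ blocks of size $b$. Choose a dyadic $\eta>0$ with $d\eta<\varepsilon'$. Since $\sum_{j\ge1}(1-\eta)^{dj}\ge(1-d\eta)/(d\eta)$, there is a $K$ with
$$\sum_{j=1}^K(1-\eta)^{dj}>\frac{1-\varepsilon'}{d\eta}.\tag{12}$$
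For every block $g$ and value $a$, draw $v^{g,a}\in\mathcal K^k$. All entries are independent, with $\Pr(v_i^{g,a}\ge j)=(1-\eta)^j$ for $j\in\mathcal K$. Choose an integer $S$ with $0\le S-(1+\varepsilon')b\ln2/\eta\le2$.

*Short lists.* Let $\Lambda_g(\sigma)=\{a:\sigma\le v^{g,a}\}$. For $|\sigma|=S$, each $a$ belongs to this list with probability at most $e^{-\eta S}\le2^{-(1+\varepsilon')b}$. There are at most $k^S$ such vectors. The probability that one of their lists has $L$ or more elements is at most $dk^S2^{-\varepsilon'bL}$, which is $o(1)$ for a suitable $L=O(\log k)$. Increasing $\sigma$ only shortens the lists. We may therefore assume that all lists with $|\sigma|\ge S$ have at most $L$ elements.

*The formulas.* Let $p$ range over the first $N(dL)^2$ primes. By the argument in Lemma 11, for each $\sigma$ with $|\sigma|\ge S$ one of these primes gives distinct residues to the elements of $\bigcup_g\Lambda_g(\sigma)$. Write $(g,a)\models C$ if value $a$ of block $g$ makes a literal of clause $C$ true. Define
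$$F=\bigwedge_p\ \bigvee_{y\in\{0,\dots,p-1\}^d}\ \bigwedge_C\ \bigvee_{\substack{(g,a)\models C\\a\equiv y_g\ (\mathrm{mod}\ p)}}[\sigma\le v^{g,a}].$$

The formula $F'$ has one disjunction for each choice of a prime $p$, sets $Y_1,\dots,Y_d$ of at most $L$ residues each, and a map $y\mapsto C_y$ from $\prod_gY_g$ to the clauses. This disjunction contains $[\sigma\le v^{g,a}]$ exactly if

- $a\bmod p\notin Y_g$, or
- $(g,a)\models C_y$ for some $y\in\prod_{g'}Y_{g'}$ with $y_g=a\bmod p$.

There are $N^{O(L)}M^{L^d}$ such choices. This gives the stated construction times.

*Satisfiable case.* Fix a satisfying assignment $(a_g)$ and let $\sigma=\min_gv^{g,a_g}$, taken componentwise. The residues $y_g=a_g\bmod p$ show that $\sigma$ satisfies both formulas. By (12) and Hoeffding's inequality, $|\sigma|\ge(1-\varepsilon')k/(d\eta)$ with probability $1-o(1)$. For large $N$ this is at least $(1-\varepsilon)kS/(N\ln2)$.

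*Unsatisfiable case.* Let $|\sigma|\ge S$, and choose $p$ such that the list elements have distinct residues. Each $y$ selects at most one value from each list. Complete these values to an assignment, and let $C_y$ be a clause that it violates.

The clauses $C_y$ show that $\sigma$ violates the part of $F$ belonging to $p$. For $F'$, let $Y_g$ be the set of residues of $\Lambda_g(\sigma)$ and use the same clauses. The resulting disjunction contains no atom satisfied by $\sigma$. $\square$

**Theorem 14.** *The following hold for elementary instances of (P-min).*

1. *Under ETH, there is no polynomial-time algorithm with ratio $o(k/\log k)$ for shortest paths in series-parallel digraphs or for assignments.*
2. *Under SETH, for fixed $\rho>1$ and $1\le\beta_0<e^{1/\rho}$, there is no $\rho$-approximation algorithm for spanning trees with running time $O^*(\beta_0^k)$.*

**Proof.** By Lemmas 7 and 13, an algorithm with ratio at most $(1-\varepsilon)k/(N\ln2)$ decides satisfiability with bounded error: accept if $\alpha(x)<1/S$. For formulas of bounded clause width we may assume $M=N^{O(1)}$.

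For the first assertion, use $F$ with $\varepsilon=1/2$ and $k=2^{\lceil N/d\rceil}$. Every ratio up to $k/(2d\ln k)$ then suffices. A polynomial-time algorithm with ratio $o(k/\log k)$ would decide 3-SAT in time $2^{CN/d+o(N)}$, with $C$ independent of $d$. As $d$ is arbitrary, this contradicts ETH.

For the second assertion, choose $\varepsilon$ with $\rho\ln\beta_0<1-\varepsilon$. Use $F'$ with an integer $k$ that exceeds $\rho N\ln2/(1-\varepsilon)$ by $O(1)$. Here we may assume that $\rho$ is rational, after increasing it slightly. For every fixed clause width, the running time is at most
$$2^{\left(\frac{\rho\ln\beta_0}{1-\varepsilon}+\frac Cd+o(1)\right)N},$$
where $C$ is independent of $d$ and of the width. For large $d$ this contradicts SETH. $\square$

## 6. Conclusion

We have determined, under randomized SETH, the exponential cost of approximating min-ordering shortest path and assignment problems with continuously bounded uncertainty. For every fixed rational ratio $\rho>1$, solving robust weighted sum problems with random weights attains the optimal base $\rho/(\rho-1)$. The lower bound applies to all algorithms, including those based on mixed-integer formulations.

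For spanning trees, our bounds place the optimal base between $e^{1/\rho}$ and $\rho/(\rho-1)$. Their logarithms agree asymptotically as $\rho\to\infty$, but for $\rho=2$ they leave the range from $\sqrt e$ to $2$. Closing this gap remains open, as does finding the best polynomial-time ratio for spanning trees. It would also be useful to make the tables in Lemma 11 explicit, so that the lower bound for deterministic algorithms would follow from deterministic SETH.
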